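\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gexp}{gexp}

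\title{Fr\'echet Landmarks: Lossless Distance Coordinates\\ for Non-Euclidean Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Generative models for metric space-valued data can be built by recording the distances from each object to $k$ landmarks. For $s$-dimensional data, the existing guarantees contain an error of order $k^{-1/s}$, so the number of landmarks must grow polynomially with the sample size. We show that this error can be removed entirely. In a Polish geodesic space with curvature bounded below and separable tangent cones, the distances to $\lfloor s\rfloor+1$ generic landmarks determine almost every object drawn from a law of Hausdorff dimension $s$. The distances to $\lfloor2s\rfloor+1$ generic landmarks embed any given compact set of box dimension $s$. The space may be infinite-dimensional, as the Wasserstein space is, and both counts are optimal. This extends the Whitney--Ma\~n\'e embedding theorem from linear projections to distances. In place of a random projection, the proof takes one object from each unresolved pair so as to minimize the Fr\'echet variance, and uses their Fr\'echet mean as the next landmark. In finite-dimensional Alexandrov spaces, Hilbert spaces and the Wasserstein space over a cube, the construction is H\"older stable and yields convergence rates with fixed $k$. Counterexamples show that neither geometric assumption can be dropped, and that landmarks selected among the observations do not suffice.
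\end{abstract}

\section{Introduction}
\subsection{General framework and overview}
Distributions, shapes and point clouds often have no usable coordinates, but they can be compared through a metric $d$. \citet{zhou2026} built a generative model, Fr\'echetFlow, on the metric alone. An object $Y\sim P$ is replaced by the vector $\phi_L(Y)$ of its distances to landmarks $L=(\ell_1,\ldots,\ell_k)$. A Euclidean flow fits a law $Q$ to these vectors, and a map $D$ turns generated vectors into objects. Their Theorem~3.1 states that
\begin{equation}\label{eq:source}
W_2(D_\#Q,P)\le(\text{reconstruction residual})+(\text{flow error})+2\{\E\min_jd(Y,\ell_j)^2\}^{1/2}.
\end{equation}
Better training reduces the first two terms but has no effect on the third, which is of order $k^{-1/s}$ for $s$-dimensional data. Their consistency theorem therefore needs $k\to\infty$. For $s>4$, their rate matches the sampling error only when $k$ is of the order of the sample size. Yet their experiments on the square and the sphere succeed with three landmarks. This raises the question of whether that success depends on explicit trilateration formulas, or whether the dimension of the data determines the number of landmarks in general.

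We show that the dimension of the data is enough when curvature is bounded below and tangent cones are separable. The corresponding linear theorems are proved by drawing a projection at random. That argument is not available here. Distances are nonlinear and nonsmooth in the landmark, and an infinite-dimensional Alexandrov space has no volume measure from which to draw. We use a variational choice instead. Given weighted pairs $(a_i,b_i)$ that the current landmarks do not distinguish, the next landmark minimizes
\[
u\longmapsto\sum_iw_i\min\{d(u,a_i),d(u,b_i)\}^2.
\]
With suitable weights, each such landmark lowers the dimension of the set of unresolved pairs by one.

The results are the following.
\begin{itemize}[leftmargin=*]
\item \emph{Exact recovery} (Theorem~\ref{thm:exact}). For data in a set $K$, generic landmarks determine almost every object once $k>\dim_HK$, and every object once $k>\dim_H(K\times K)$. Neither $K$ nor the ambient space needs to be smooth. Landmark flow matching is then consistent with fixed $k$ as the fitting errors vanish (Corollary~\ref{cor:consistency}).
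\item \emph{Stability} (Theorem~\ref{thm:stable}). In three classes of spaces, weighted Fr\'echet means give a representation with a H\"older inverse. The constants are uniform, so the landmarks can be built from the sample. The sampling rate is attained with $k=\lfloor s\rfloor+1$ for $s\ge1$, given sufficiently accurate fitting (Corollary~\ref{cor:rate}).
\item \emph{Optimality} (Propositions~\ref{prop:sharp} and~\ref{prop:necessary}). The landmark counts are sharp, as is the limiting H\"older exponent in two of the three classes. The order $k^{-1/s}$ cannot be improved for landmarks selected among the observations, even in Hilbert space, or for arbitrary landmarks in Hadamard spaces.
\end{itemize}

\subsection{Related work}
A typical linear map into $\R^k$ is injective on a compact set of box dimension less than $k/2$ \citep{mane1981,sauer1991}. \citet{hunt1999} bounded the H\"older exponent of the inverse in Hilbert and Banach spaces. Our counting over dyadic scales follows their approach, and our exponent $\tau$ plays the role of their thickness exponent. \citet{baranski2020} proved that $k>\dim_HK$ suffices for almost sure injectivity when $K$ lies in a Euclidean space. All of these results use linear perturbations of the measurement map.

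For distances, \citet{katz2011} embed a compact Riemannian manifold using a fine net of landmarks, and \citet{ivanov2020} uses an open set of landmarks. Finite-dimensional Alexandrov spaces have local distance charts near regular points \citep{bgp1992}. In a quotient of $\R^p$ by a finite orthogonal group, distances are equivalent to max filters together with the norm, and $2p$ generic filters separate points \citep{cahill2025}. \citet{dym2025} obtain counts that depend on the dimension of a semialgebraic data set. These results require a finite-dimensional ambient space. Linearized optimal transport \citep{merigot2020} is injective on the Wasserstein space over a compact domain, but takes values in an infinite-dimensional space. We know of no earlier theorem that bounds the number of landmarks by the dimension of an arbitrary data set in a curved space of infinite dimension.

In Hilbert space, our variational choice is a form of the sign choice in the solution of the plank problem by \citet{bang1951}. Its extension to curved spaces uses an inequality of \citet{lang1997}. The first-order properties of Fr\'echet means that we need are known \citep{yokota2012,legouic2023}, and we include their short proofs.

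\section{Constructing landmarks}
\subsection{Preliminaries and landmark representation}
For $L\in\M^k$ and a law $P$ on a metric space $(\M,d)$, put
\[
\phi_L(x)=\{d(x,\ell_1),\ldots,d(x,\ell_k)\}^{\mathsf T},\qquad\mu_L=(\phi_L)_\#P.
\]
We use the supremum norm on $\R^k$, also as the ground metric of $W_2$, so $\phi_L$ is $1$-Lipschitz. A point $x\in K$ is \emph{resolved in $K$} if $\phi_L(y)\ne\phi_L(x)$ for all $y\in K\setminus\{x\}$. A property holds for \emph{generic} $L$ if it holds on a dense $G_\delta$ subset of $\M^k$. We write $\dim_H$ for Hausdorff dimension and $N(K,\epsilon)$ for the least number of closed $\epsilon$-balls with centers in $K$ that cover $K$.

\begin{assumption}\label{ass:space}
The space $\M$ is complete, separable and geodesic, with curvature at least $-\kappa$ in the sense of Alexandrov for some $\kappa\ge0$. Each tangent cone $T_z$ is separable.
\end{assumption}

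This covers all finite-dimensional Alexandrov spaces, closed convex subsets of separable Hilbert spaces, and the Wasserstein space $\Pcal_2(\R^p)$. Section~\ref{app:examples} of the Supplement gives details. Spaces with branching geodesics, such as trees, are excluded.

\subsection{Fr\'echet means of pairs}
A \emph{pair measure} is a finite or countable sum $\nu=\sum_iw_i\delta_{(a_i,b_i)}$ on $\M^2$, with $w_i>0$, that has finite mass and finite second moments. Define
\begin{equation}\label{eq:Phi}
\Phi_\nu(u)=\sum_iw_i\min\{d(u,a_i),d(u,b_i)\}^2.
\end{equation}
Suppose $z$ minimizes $\Phi_\nu$, and let $c_i$ be a member of $\{a_i,b_i\}$ nearest to $z$. Then $\sum_iw_id(u,c_i)^2\ge\Phi_\nu(u)\ge\Phi_\nu(z)$, with equality at $u=z$. Thus $z$ is a weighted Fr\'echet mean of the $c_i$, and this selection has the least Fr\'echet variance among all selections of one point per pair.

Such a point is rarely equidistant from the two members of a pair. Informally, suppose similar pairs of total weight $q$ are tied up to an error $\gamma$. Switching their selection costs $O(q\gamma)$. It also shifts the mean by an amount of order $q$, which gains an amount of order $q^2$. Minimality therefore forces $q=O(\gamma)$. This is the small-ball estimate that randomness supplies in the linear theory. Lemmas~\ref{lem:ties} and~\ref{lem:uniform} make it precise.

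Algorithm~\ref{alg} applies this step at all scales at once. The set $E^j_{m,h}$ records pairs at distance at least $2^{-m}$ that the first $j$ landmarks do not distinguish at a resolution of order $2^{-h}$. When $K$ is the sample, every landmark is a weighted Fr\'echet mean of the observations and the anchor $o$.

\begin{algorithm}[ht]
\caption{Fr\'echet landmarks}\label{alg}
\begin{algorithmic}[1]
\Require Compact set $K$; law $P$ on $K$; anchor $o\in\M$; number $k$.
\Ensure Landmarks $\ell_1,\ldots,\ell_k$.
\State For $h\ge1$, take a smallest $2^{-h}$-net $K_h\subseteq K$ and a Borel nearest-point map $f_h:K\to K_h$.
\State With $U_h$ uniform on $K_h$, set $\nu_h=\frac12\{U_h+(f_h)_\#P\}\otimes U_h$.
\State For $1\le m\le h$, set $E^0_{m,h}=\{(a,b)\in K_h^2:d(a,b)\ge2^{-m}\}$.
\For{$j=1,\ldots,k$}
\State Set $\nu=\sum_{1\le m\le h}(2h^3)^{-1}\nu_h(\,\cdot\mid E^{j-1}_{m,h})$, omitting empty sets.
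\State Let $\ell_j$ minimize $d(\cdot,o)^2+\Phi_\nu$ over $\M$.
\State Set $E^j_{m,h}=\{(a,b)\in E^{j-1}_{m,h}:|d(\ell_j,a)-d(\ell_j,b)|\le3\cdot2^{-h}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties}
\subsection{Exact recovery from finitely many distances}
The main result is the following. All proofs are in the Supplement.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:space}, let $K\subseteq\M$ be nonempty and $\sigma$-compact.
\begin{enumerate}[label=(\alph*)]
\item If $P(K)=1$ and $k>\dim_HK$, then for generic $L\in\M^k$, $P$-almost every point is resolved in $K$.
\item If $k>\dim_H(K\times K)$, then for generic $L\in\M^k$, the map $\phi_L$ is injective on $K$.
\end{enumerate}
If every countably supported law in $\Pcal_2(\M)$ has a Fr\'echet mean, then each conclusion also holds for some $L$ consisting of Fr\'echet means of countably supported laws on $K$.
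\end{theorem}

Every Borel set of probability one contains a $\sigma$-compact set of probability one. Part (a) therefore applies with $k=\lfloor s\rfloor+1$ to any law carried by a Borel set of Hausdorff dimension $s$. It gives a Borel map $D$ with $D\{\phi_L(Y)\}=Y$ almost surely, obtained by inverting $\phi_L$ on compact sets of resolved points. If $K$ is compact with upper box dimension $s$, then $\dim_H(K\times K)\le2s$, and (b) gives a homeomorphic embedding with $k=\lfloor2s\rfloor+1$.

\subsection{Asymptotic consistency}
Let $P_n$ be the empirical law of $n$ independent draws from $P$. For $Q\in\Pcal_2(\R^k)$ and a measurable map $D:\R^k\to\M$, define
\[
\delta_n=W_2\{Q,(\phi_L)_\#P_n\},\qquad
e_Q(D)^2=\E_Q\norm{\phi_L\{D(Z)\}-Z}_\infty^2,\qquad
\eta_Q(D)^2=\E_Q\dist\{D(Z),K\}^2.
\]
The first two quantities are the fitting errors of \citet{zhou2026}. The third vanishes when $D$ takes values in $K$, in particular when $K=\M$. Some such term is needed, since a few distances cannot determine a point of a high-dimensional ambient space.

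\begin{corollary}\label{cor:consistency}
Let $K$, $P$ and $L$ be as in Theorem~\ref{thm:exact}(a). Then $P$ is the only law on $K$ with representation law $\mu_L$. Suppose also that $P\in\Pcal_2(\M)$ and that $K$ meets every closed ball in a compact set. If fitted generators $(Q_n,D_n)$ satisfy $e_{Q_n}(D_n)+\delta_n+\eta_{Q_n}(D_n)\to0$ almost surely or in probability, then $W_2\{(D_n)_\#Q_n,P\}\to0$ in the same sense.
\end{corollary}

\subsection{Stability and rates of convergence}
\begin{assumption}\label{ass:rates}
The set $K$ is compact, $N(K,\epsilon)\le C_0\epsilon^{-s}$ for $0<\epsilon\le1$, and $\diam(K\cup\{o\})\le R$, where $s,R>0$. One of the following holds, and defines $\tau$.
\begin{enumerate}[label=(\roman*)]
\item $\M$ is an Alexandrov space of finite dimension $p$ and curvature at least $-\kappa$, and $\tau=0$.
\item $\M$ is a closed convex subset of a separable Hilbert space, and $\tau=s$.
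\item $\M=\Pcal_2([0,1]^p)$ with the metric $W_2$, the anchor $o$ is the uniform distribution, and $\tau=2p$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:stable}
Under Assumption~\ref{ass:rates}, let $P$ be a law on $K$ and let $L$ be an output of Algorithm~\ref{alg}.
\begin{enumerate}[label=(\alph*)]
\item If $k>s$, $k\ge2$ and $0<\theta<(1-s/k)/(2+\tau)$, then every law $P'$ on $K$ satisfies
\[
W_2(P',P)\le C\,W_2\{(\phi_L)_\#P',\mu_L\}^\theta.
\]
\item If $k>2s$ and $0<\theta<(1-2s/k)/(2+\tau)$, then
\begin{equation}\label{eq:holder}
d(x,y)\le C\norm{\phi_L(x)-\phi_L(y)}_\infty^\theta\qquad(x,y\in K).
\end{equation}
\end{enumerate}
The constant $C$ depends only on $k,\theta,s,C_0,R$ and, where they occur, $p$ and $\kappa$.
\end{theorem}

In case (i), $C$ does not depend on volume, injectivity radius or an upper curvature bound. In case (iii), the distributions in $K$ need not have densities. Since $C$ is also uniform in $P$ and $K$, both may be constructed from the data.

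\begin{corollary}\label{cor:rate}
Let $P\in\Pcal_2(\M)$, and let $K$ contain the observations and satisfy Assumption~\ref{ass:rates}. Run Algorithm~\ref{alg} with the law $P_n$, and take $k,\theta,C$ as in Theorem~\ref{thm:stable}(a). Then every generator $(Q,D)$ satisfies
\begin{equation}\label{eq:rate}
W_2(D_\#Q,P)\le W_2(P_n,P)+\eta_Q(D)+C\{e_Q(D)+\delta_n+\eta_Q(D)\}^\theta.
\end{equation}
\end{corollary}

Suppose $\supp P$ satisfies Assumption~\ref{ass:rates}. Then $K$ can be any compact set between the sample and $\supp P$, with $2^sC_0$ in place of $C_0$. Moreover, $\E W_2(P_n,P)=O\{r_n(s)\}$, where $r_n(s)=n^{-1/\max(s,4)}$, multiplied by $\{\log(1+n)\}^{1/2}$ if $s=4$ \citep[Section~3.4]{zhou2026}. By \eqref{eq:rate}, the generator attains this rate with fixed $k$ once its three fitting errors are $O\{r_n(s)^{1/\theta}\}$. The bound \eqref{eq:source} needs $k\asymp r_n(s)^{-s}$ for the same rate. The price of a fixed $k$ is the exponent $\theta$ on the fitting errors.

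\subsection{Optimality}
The counts cannot be lowered, and a H\"older exponent cannot be avoided.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For each integer $s\ge1$, there is an $s$-dimensional compact $K$ for which the conclusion of Theorem~\ref{thm:exact}(a) fails for some law and all $L\in\M^s$. There is also one for which the conclusion of (b) fails for all $L\in\M^{2s}$.
\item For each $s>0$ there is an instance of case (ii) in which no finite $L$ satisfies \eqref{eq:holder} with $\theta\ge1/(2+s)$. In case (i), no choice of $k$ landmarks gives \eqref{eq:holder} with $\theta>1/2$ and a constant of the stated uniformity.
\end{enumerate}
\end{proposition}

Thus the limit $1/(2+\tau)$ of the exponent in \eqref{eq:holder} as $k\to\infty$ is optimal in cases (i) and (ii). The next result shows that Theorem~\ref{thm:exact} needs landmarks outside the support, a lower curvature bound, and separable tangent cones.

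\begin{proposition}\label{prop:necessary}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For each $s>0$ there is a law $P$ on a compact space $K$, with $N(K,\epsilon)\le2\epsilon^{-s}$ for $\epsilon\le1$, such that $K$ embeds isometrically in a Hilbert space and in a compact metric tree. For any $k$ landmarks in $K$, and for any $k$ landmarks in the tree, some law $P'$ on $K$ satisfies
\[
(\phi_L)_\#P'=\mu_L,\qquad W_2(P',P)\ge\tfrac12(4k)^{-1/s}.
\]
\item There is a complete separable geodesic space of nonnegative curvature, with a law on a compact subset $K$ of box dimension at most $5$, such that every finite $L$ leaves a set of positive probability unresolved in $K$.
\end{enumerate}
\end{proposition}

Part (a) applies to medoids, farthest-point selection and random subsampling. For those rules, the landmark term in \eqref{eq:source} has the correct order in the worst case.

\section{Discussion}
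Under Assumption~\ref{ass:space}, the number of distances needed to encode a random object obeys the same bounds as the number of linear measurements needed to encode a vector. The landmarks need not be close to the data. Good landmarks can be obtained by Fr\'echet averaging, the operation that Fr\'echetFlow already uses for reconstruction.

Several questions remain. Algorithm~\ref{alg} calls for a global minimizer of a nonconvex function, and we give no bound on its computational cost. We do not know the optimal H\"older exponents for fixed $k$ or for the Wasserstein space. Our bounds take the fitting errors as given and do not address network training. Finally, Proposition~\ref{prop:necessary}(a) shows that a count for branching spaces must involve the amount of branching as well as the dimension.

\clearpage
\begin{center}\large\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
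\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Geometric background and examples}\label{app:examples}
We refer to \citet{akp2024} for Alexandrov geometry. The tangent cone $T_z$ is the Euclidean cone over the completed space of geodesic directions at $z$. We write $|X-Y|$ for its metric, $|X|$ for the distance to its vertex, and $2\ip XY=|X|^2+|Y|^2-|X-Y|^2$. For each $x$, fix a geodesic $[0,1]\to\M$ from $z$ to $x$ and call its initial velocity $\log x$. No regularity of this choice is needed.

Let $\tilde d(X,V)$ be the third side of the triangle, in the plane of curvature $-\kappa$, with sides $|X|,|V|$ enclosing the angle between $X$ and $V$. Hinge comparison states that $d(x,u)\le\tilde d(X,V)$ when $X,V$ are initial velocities of geodesics $[0,1]\to\M$ from $z$ to $x,u$. We have
\begin{align}
\tilde d(X,V)^2&\le|X|^2-2\ip XV+\{1+\sqrt\kappa(|X|+|V|)\}|V|^2,\label{eq:hinge}\\
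\tilde d(X,V)&\le e^{\sqrt\kappa\max(|X|,|V|)}|X-V|.\label{eq:exp}
\end{align}
Indeed, at radius $r$ in the model plane, the Hessian of $r^2/2$ is at most $1+\sqrt\kappa r$, and the differential of the exponential map has norm at most $e^{\sqrt\kappa r}$. We also use \citet[Proposition~3.2]{lang1997}, which holds in any dimension: for finitely many $V_i\in T_z$ and $\lambda_i\ge0$,
\begin{equation}\label{eq:LS}
\sum_{i,j}\lambda_i\lambda_j\ip{V_i}{V_j}\ge0.
\end{equation}

\paragraph{Manifolds, matrices and point clouds.}
Finite-dimensional Alexandrov spaces have compact spaces of directions, so they satisfy Assumption~\ref{ass:space}. They include compact Riemannian manifolds without boundary, and positive definite matrices with the affine-invariant, log-Euclidean or log-Cholesky metric. They also include quotients of Euclidean spaces and spheres by compact isometry groups, such as point clouds of fixed size, shape spaces and the Bures--Wasserstein space.

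\paragraph{Functions and distributions.}
Tangent cones of a closed convex subset of a separable Hilbert space are subsets of that Hilbert space. The space $\Pcal_2(\R^p)$ is Polish, geodesic and nonnegatively curved \citep[Chapter~7]{ags2008}. A geodesic from $z$ is given by the conditional laws $\alpha_u$ of the displacement from $u\sim z$. Coupling the displacements shows that the squared distance between two initial velocities is at most $\int W_2(\alpha_u,\alpha'_u)^2\,z(du)$. Since $L^2(z;\Pcal_2(\R^p))$ is separable, so is $T_z$; see also \citet[Section~12.4]{ags2008}.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Give $\M^2$ the maximum metric, and let
\[
\mathcal T(z)=\{(x,y):x\ne y,\ d(z,x)=d(z,y)\}
\]
be the set of pairs tied at $z$. The geometry enters through the following lemma, proved in Section~\ref{app:ties}.

\begin{lemma}\label{lem:ties}
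Under Assumption~\ref{ass:space}, let $z$ minimize $\Phi_\nu$ for a pair measure $\nu$. Then $\mathcal T(z)$ is a countable union of sets $A$, each with a constant $C_A<\infty$ such that
\[
\nu(A^\gamma)\le C_A\gamma\qquad(\gamma>0).
\]
Here $A^\gamma$ is the union of the closed $\gamma$-balls centered in $A$.
\end{lemma}

\paragraph{Step 1: covers.}
Suppose $\dim_HS<a$. For each $r\ge1$, cover $S$ by sets $U_i$ with $\diam U_i\le2^{-h_i}$, $h_i\ge1$ and $\sum_i2^{-ah_i}\le2^{-r}$. Pool these covers and sort the sets by $h_i$. This gives indexed families $\mathcal U_h$ of at most $2^{ah}$ sets of diameter at most $2^{-h}$. Every point of $S$ is covered at infinitely many levels $h$.

For (b), apply this to $S=K\times K$ with $\dim_HS<a<k$. Call the members of $\mathcal U_h$ the \emph{boxes} of level $h$, and give each box mass one. For (a), apply it to $S=K$ with $\dim_HK<a<k$. The boxes of level $h$ are now the sets $B\times U$, where $U\in\mathcal U_h$ and $B$ belongs to a fixed countable Borel partition of $\M$ into sets of diameter at most $2^{-h}$. Give $B\times U$ mass $P(B)$.

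In both cases, let $m_h(E)$ be the total mass of the boxes of level $h$ that meet $E\subseteq K^2$. Then $m_h(K^2)\le2^{ah}$, and every pair in $K^2$ lies in boxes of infinitely many levels. For real $\sigma$ and $b\ge0$, call $E$ \emph{$(\sigma,b)$-small} if it is a countable union of bounded sets $E_l$ with $m_h(E_l)\le C_lh^b2^{\sigma h}$ for all $h$. The set $K^2$ is $(a,0)$-small.

\paragraph{Step 2: one landmark removes one dimension.}
We claim that if $E$ is $(\sigma,b)$-small, then $E\cap\mathcal T(z)$ is $(\sigma-1,b+2)$-small for a dense set of points $z$.

For each $l$, each $h$ and each box $G$ of level $h$ and positive mass that meets $E_l$, choose a pair in $G\cap E_l$. Give it weight
\[
\lambda_l\,h^{-b-2}\,2^{-\sigma h}\operatorname{mass}(G).
\]
The total weight for a given $l$ is at most $2\lambda_lC_l$. Since each $E_l$ is bounded, we can choose $\lambda_l>0$ so small that these weights define a pair measure $\nu$.

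Fix $u\in\M$ and $\epsilon>0$. We use the Borwein--Preiss variational principle for complete metric spaces, with gauge $d^2$ \citep[Theorem~2.5.2]{borwein2005}. Take $v_0=\{\Phi_\nu(u)+1\}/\epsilon^2$ and $v_i=2^{-i}$ for $i\ge1$. Since $\Phi_\nu$ is continuous and nonnegative, the principle gives a bounded sequence $(z_i)$ and a point $z$ with $d(z,u)\le\epsilon$ that minimizes $\Phi_\nu+\sum_{i\ge0}v_id(\cdot,z_i)^2$. This function is $\Phi_{\nu'}$ for the pair measure $\nu'=\nu+\sum_iv_i\delta_{(z_i,z_i)}$.

Apply Lemma~\ref{lem:ties} to $\nu'$, and let $A$ be one of the resulting sets. If a box of level $h$ meets $E_l\cap A$, then its chosen pair lies in $A^{2^{-h}}$. Hence
\[
\lambda_lh^{-b-2}2^{-\sigma h}\,m_h(E_l\cap A)\le\nu'(A^{2^{-h}})\le C_A2^{-h}.
\]
The countably many sets $E_l\cap A$ cover $E\cap\mathcal T(z)$, which proves the claim.

\paragraph{Step 3: density.}
Apply the claim $k$ times. For a dense set of $L\in\M^k$, the set
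\[
K^2\cap\mathcal T(\ell_1)\cap\cdots\cap\mathcal T(\ell_k)
\]
of unresolved pairs is $(a-k,2k)$-small. Since $a<k$, it is a countable union of sets $E_l$ with $\sum_hm_h(E_l)<\infty$.

In (b), only finitely many boxes meet $E_l$, so $E_l$ is empty. In (a), let $G_h$ be the union of the sets $B$ for which some box $B\times U$ of level $h$ meets $E_l$. Then $P(G_h)\le m_h(E_l)$. The first coordinate of each pair in $E_l$ lies in infinitely many $G_h$, and such points form a null set by the Borel--Cantelli lemma.

\paragraph{Step 4: genericity.}
Write $K$ as an increasing union of compact sets $S_i$, and put
\[
N_i(L)=\{x\in S_i:\phi_L(x)=\phi_L(y)\text{ for some }y\in S_i\text{ with }d(x,y)\ge1/i\}.
\]
These sets are compact, and their union is the set of unresolved points. By compactness, any open set containing $N_i(L)$ also contains $N_i(L')$ for all $L'$ near $L$. Thus $\{L:N_i(L)=\varnothing\}$ is open. By outer regularity of $P$, so is $\{L:P(N_i(L))<1/r\}$. Intersecting over $i$ and $r$ shows that the conclusions of (a) and (b) hold on $G_\delta$ sets.

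\paragraph{Step 5: Fr\'echet means.}
Suppose countably supported laws in $\Pcal_2(\M)$ have Fr\'echet means. Then $\Phi_\nu$ attains its infimum for every nonzero pair measure. To see this, put $F_c=\sum_iw_id(\cdot,c_i)^2$ for $c$ in the compact product $\prod_i\{a_i,b_i\}$. The infima of all the $F_c$ can be taken over one bounded set, on which the series converge uniformly in $c$. Hence $c\mapsto\inf F_c$ is continuous. A Fr\'echet mean of a minimizing selection minimizes $\Phi_\nu=\min_cF_c$.

In Step~2 we may therefore take $\nu'=\nu+\delta_{(x,x)}$ for some $x\in K$, and let $z$ be an exact minimizer. This $z$ is a Fr\'echet mean of a countably supported law on $K$. The argument of Step~3 then applies to the resulting $L$.\qed

\subsection{Proofs of Corollaries~\ref{cor:consistency} and~\ref{cor:rate}}
Let $P'$ be a law on $K$ with $(\phi_L)_\#P'=\mu_L$. If $S$ is a compact set of resolved points, then $K\cap\phi_L^{-1}\{\phi_L(S)\}=S$, so $P'(S)=P(S)$. In the setting of Corollary~\ref{cor:consistency}, the resolved points have probability one. Inner regularity then gives $P'=P$.

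In either corollary, there is a Borel nearest-point map onto $K$. Let $P'_n$ be the law of the point of $K$ nearest to the generated object. Since $\phi_L$ is $1$-Lipschitz,
\begin{equation}\label{eq:project}
W_2(D_\#Q,P'_n)\le\eta_Q(D),\qquad W_2\{(\phi_L)_\#P'_n,(\phi_L)_\#P_n\}\le\eta_Q(D)+e_Q(D)+\delta_n.
\end{equation}
Theorem~\ref{thm:stable}(a), applied to $P_n$ and $P_n'$, and the triangle inequality give Corollary~\ref{cor:rate}.

For Corollary~\ref{cor:consistency}, recall that $W_2(P_n,P)\to0$ almost surely. Along any realization where the fitting errors also vanish, \eqref{eq:project} gives $W_2\{(\phi_L)_\#P_n',\mu_L\}\to0$. Looking at the first coordinate, we obtain $\int d(\cdot,\ell_1)^2dP_n'\to\int d(\cdot,\ell_1)^2dP$. Thus $(P_n')$ is tight. Every weak limit is a law on $K$ with representation law $\mu_L$, and hence equals $P$. Weak convergence and convergence of second moments imply convergence in $W_2$ \citep[Theorem~6.9]{villani2009}. The statement in probability follows by passing to subsequences.\qed

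\subsection{Proof of Theorem~\ref{thm:stable}}
Fr\'echet means exist in all three cases, so the minimizers in Algorithm~\ref{alg} exist by Step~5 of Section~\ref{app:exact}. Put $\alpha=2+\tau$. The following uniform version of Lemma~\ref{lem:ties} is proved in Section~\ref{app:uniform}.

\begin{lemma}\label{lem:uniform}
Under Assumption~\ref{ass:rates}, let $\nu$ be a pair measure on $K^2$ of mass at most one, and let $z$ minimize $d(\cdot,o)^2+\Phi_\nu$. For $0<\epsilon\le1$ and $\gamma>0$,
\[
\nu\{(a,b):d(a,b)\ge\epsilon,\ |d(z,a)-d(z,b)|\le\gamma\}\le C_1\gamma\epsilon^{-\alpha},
\]
where $C_1$ depends only on $s,C_0,R,p,\kappa$.
\end{lemma}

The measure $\nu$ in round $j$ has mass at most $\sum_h(2h^2)^{-1}<1$. The lemma with $\epsilon=2^{-m}$ and $\gamma=3\cdot2^{-h}$ gives
\[
\nu_h(E^j_{m,h})\le6C_1h^32^{\alpha m-h}\,\nu_h(E^{j-1}_{m,h}).
\]
Therefore $\nu_h(E^k_{m,h})\le Ch^{3k}2^{k\alpha m-kh}$. For $1\le m\le h$, define the compact set
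\[
B_{m,h}=\{x\in K:\ d(x,y)\ge3\cdot2^{-m}\text{ and }\norm{\phi_L(x)-\phi_L(y)}_\infty\le2^{-h}\text{ for some }y\in K\}.
\]
For such $x$ and $y$, the pair $(f_h(x),f_h(y))$ belongs to $E^k_{m,h}$. Since $|K_h|\le C_02^{sh}$, the two components of $\nu_h$ give
\begin{align}
P(B_{m,h})\le2|K_h|\,\nu_h(E^k_{m,h})&\le Ch^{3k}2^{k\alpha m-(k-s)h},\label{eq:badmass}\\
\mathbf1\{B_{m,h}\ne\varnothing\}\le2|K_h|^2\nu_h(E^k_{m,h})&\le Ch^{3k}2^{k\alpha m-(k-2s)h}.\label{eq:badset}
\end{align}
For distinct $x,y\in K$, let $m(x,y)$ be the least $m\ge1$ with $d(x,y)\ge3\cdot2^{-m}$. Then
\begin{equation}\label{eq:dyadic}
d(x,y)\le\max(6,2R)\,2^{-m(x,y)}.
\end{equation}

\paragraph{Part (b).}
Since $k\alpha\theta<k-2s$, \eqref{eq:badset} gives a constant $h_0$ such that $B_{m,h}$ is empty whenever $h\ge h_0$ and $m\le\theta h$. Take $m=m(x,y)$ and $h=h_0+\lceil m/\theta\rceil$. Then $\norm{\phi_L(x)-\phi_L(y)}_\infty>2^{-h_0-1}2^{-m/\theta}$, and \eqref{eq:dyadic} gives \eqref{eq:holder}.

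\paragraph{Part (a).}
Let $\delta>W_2\{(\phi_L)_\#P',\mu_L\}$. By gluing couplings, there are $X\sim P$ and $Y\sim P'$ with $\E\norm{\phi_L(X)-\phi_L(Y)}_\infty^2\le\delta^2$. Fix $\theta'$ with $\theta<\theta'<(1-s/k)/\alpha$, and put $\lambda=k\alpha\theta'<k-s$. Markov's inequality and \eqref{eq:badmass} give, for every $h\ge m$,
\[
q_m:=\Pr\{d(X,Y)\ge3\cdot2^{-m}\}\le4^h\delta^2+C2^{\lambda(m/\theta'-h)}.
\]
Put $u=\delta2^{m/\theta'}$. If $u\le1$, take the least integer $h$ with $2^{m/\theta'-h}\le u^{2/(2+\lambda)}$. Then $h\ge m$, and $q_m\le Cu^{2\lambda/(2+\lambda)}$. Since $2+\lambda<2+k\le k\alpha$, we have $\lambda/(2+\lambda)>\theta$. Thus $q_m\le Cu^{2\theta}$, and this also holds trivially when $u>1$. By \eqref{eq:dyadic},
\[
\E d(X,Y)^2\le C\sum_{m\ge1}4^{-m}q_m\le C\delta^{2\theta}\sum_{m\ge1}4^{-m(1-\theta/\theta')}.
\]
The series converges. Letting $\delta$ decrease to $W_2\{(\phi_L)_\#P',\mu_L\}$ completes the proof.\qed

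\subsection{Proof of Proposition~\ref{prop:sharp}}
(a) Take the uniform law on $K=\M=\mathbb S^s$. Any $s$ landmarks lie in a linear hyperplane, and reflection in it preserves $\phi_L$. Hence almost no point is resolved. For the second claim, let $K\subset\R^{2s+2}$ be the $s$-skeleton of a $(2s+2)$-simplex. By the van Kampen--Flores theorem, it has no continuous injection into $\R^{2s}$ \citep[Section~5.1]{matousek2003}.

(b) In $\ell^2$, put $\epsilon_i=i^{-1/s}$, $x_i=\epsilon_ie_i$, $K=\{0\}\cup\{\pm x_i:i\ge1\}$ and $\M=\{\sum_it_ix_i:\sum_i|t_i|\le1\}$. Then $\M$ is closed and convex, and $N(K,\epsilon)\le3\epsilon^{-s}$. A nonzero landmark $\ell=\sum_it_ix_i$ satisfies
\[
|d(\ell,x_i)-d(\ell,-x_i)|=\frac{4|t_i|\epsilon_i^2}{d(\ell,x_i)+d(\ell,-x_i)}\le\frac{2|t_i|\epsilon_i^2}{\norm\ell},
\]
and the left side vanishes for $\ell=0$. Hence $\sum_i\epsilon_i^{-2}\norm{\phi_L(x_i)-\phi_L(-x_i)}_\infty<\infty$ for every finite $L$. If \eqref{eq:holder} held with $\theta\ge1/(2+s)$, the $i$th term would be at least $c/i$ for some $c>0$, a contradiction.

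For case (i), take $K=\M=[0,1]\times[-\epsilon,\epsilon]$ with $\epsilon\le1$. Some $u\in[0,1]$ is at least $1/(2k)$ from the first coordinate of every landmark. The representations of $(u,\epsilon)$ and $(u,-\epsilon)$ then differ by at most $4k\epsilon^2$. Letting $\epsilon\to0$ forces $\theta\le1/2$.\qed

\subsection{Proof of Proposition~\ref{prop:necessary}}
(a) Let $P$ be uniform on $K=\{0,1\}^{\mathbb N}$. Put $d(x,y)=2^{-h/s}$ when the longest common prefix of $x$ and $y$ has length $h$. The cylinders give the covering bound. For the Hilbert embedding, take orthonormal vectors indexed by finite words and map $x$ to $\sum_{i\ge1}\beta_ie_{x_1\cdots x_i}$, where $2\sum_{i>h}\beta_i^2=2^{-2h/s}$. For the tree, complete the rooted binary tree whose edges at level $i$ have length $l_i$, where $2\sum_{i>h}l_i=2^{-h/s}$. Its set of ends is $K$. Landmarks in $K$ are thus a special case of landmarks in the tree.

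Choose $h$ with $2k\le2^h<4k$. At least half of the $2^h$ subtrees rooted at words of length $h$ contain no landmark. If $v$ is the root of such a subtree, then $\phi_L$ is constant on the cylinder $[v]$. Obtain $P'$ by moving the mass of $[v1]$ to $[v0]$ for each such $v$. This preserves the representation law. The emptied cylinders have $P$-mass at least $1/4$ and lie at distance at least $2^{-h/s}$ from $\supp P'$. Hence $W_2(P',P)\ge\frac122^{-h/s}$.

(b) Let $\M$ be the space of persistence diagrams on the half-space $\R^4\times[0,\infty)$. Its elements are countable multisets $\ell=\{(c_i,t_i)\}$ with $t_i>0$ and $\norm\ell^2=\sum_it_i^2<\infty$. The squared distance is the least sum of squared Euclidean lengths of a matching, where any point may be matched to the boundary. This space is complete, separable, geodesic and nonnegatively curved \citep[Theorem~B]{che2022}.

Let $x(c,t)$ be the diagram with the single point $(c,t)$, or the empty diagram if $t=0$. Let $K$ and $P$ be the images of $[0,1]^5$ and its uniform law under this $1$-Lipschitz map. Matching $(c,t)$ to the boundary or to one point of $\ell$ gives
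\[
d\{\ell,x(c,t)\}^2=\norm\ell^2+t^2-\sup_i\,(2tt_i-|c-c_i|^2)_+,
\]
with $\sup\varnothing=0$. For fixed $t$, the last term vanishes outside a union of balls in $\R^4$ of total volume at most $\sum_i\frac{\pi^2}2(2tt_i)^2=2\pi^2t^2\norm\ell^2$. Suppose $t>0$ and $2\pi^2t^2\sum_j\norm{\ell_j}^2\le1/2$. Then a set of $c\in[0,1]^4$ of volume at least $1/2$ gives distinct diagrams with the same representation. Integrating over these $t$ proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:ties}}\label{app:ties}
Write $\nu=\sum_iw_i\delta_{(a_i,b_i)}$. Let $c_i$ be a member of $\{a_i,b_i\}$ nearest to $z$, and put $C_i=\log c_i$.

\paragraph{The first-order condition.}
We first show that
\begin{equation}\label{eq:balance}
S(V):=\sum_iw_i\ip{C_i}V=0\qquad(V\in T_z).
\end{equation}
Let $u_t$ be a geodesic from $z$ with initial velocity $V$. By minimality and \eqref{eq:hinge},
\[
0\le\sum_iw_i\{d(u_t,c_i)^2-|C_i|^2\}\le-2tS(V)+O(t^2),
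\]
so $S(V)\le0$. By homogeneity and continuity, $S\le0$ on $T_z$. Now apply \eqref{eq:LS} to finitely many $C_i$ with weights $w_i$, together with $V$ with weight $t>0$. The sums converge absolutely, and in the limit
\[
0\le\sum_jw_jS(C_j)+2tS(V)+t^2|V|^2\le2tS(V)+t^2|V|^2.
\]
Letting $t\downarrow0$ gives $S(V)\ge0$, which proves \eqref{eq:balance}.

\paragraph{The sets $A$.}
Fix $(x_0,y_0)\in\mathcal T(z)$. Put $X_0=\log x_0$, $Y_0=\log y_0$, $\rho=|X_0|=|Y_0|$ and $\Delta=|X_0-Y_0|$. Then $\Delta\le2\rho$, and $\Delta>0$ by hinge comparison and \eqref{eq:exp}. Let
\[
A=\{(x,y)\in\mathcal T(z):|\log x-X_0|<\Delta/4,\ |\log y-Y_0|<\Delta/4\}.
\]
Every subset of the separable metric space $T_z^2$ is Lindel\"of. Hence countably many such sets cover $\mathcal T(z)$. This is the only use of separability of the cone.

\paragraph{The estimate.}
Put $B=8\rho+1$. Since $\nu$ is finite, it suffices to consider $\gamma\le\min\{1,3\Delta^2/(32B)\}$. Every $C_i$ is at distance at least $\Delta/2$ from $X_0$ or from $Y_0$. By symmetry between the two coordinates, it suffices to bound $q=\sum_{i\in I}w_i$, where
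\[
I=\{i:(a_i,b_i)\in A^\gamma,\ |C_i-Y_0|\ge\Delta/2\}.
\]
Let $u_t$, $0\le t\le1$, be the chosen geodesic from $z$ to $y_0$. Put $\zeta_i=1+\sqrt\kappa(|C_i|+\rho+1)$. For every $i$, \eqref{eq:hinge} gives
\begin{equation}\label{eq:stay}
d(u_t,c_i)^2\le|C_i|^2-2t\ip{C_i}{Y_0}+\zeta_i\rho^2t^2.
\end{equation}

For $i\in I$ we compare with $b_i$ instead. Choose $(x_i,y_i)\in A$ within $\gamma$ of $(a_i,b_i)$, and put $Y_i=\log y_i$. Since $x_i$ and $y_i$ are equidistant from $z$, we have $\bigl||Y_i|-|C_i|\bigr|\le\gamma$. Also $|Y_i|\le3\rho/2$ and $d(u_t,y_i)\le5\rho/2$. The triangle inequality and \eqref{eq:hinge} give
\[
d(u_t,b_i)^2\le|Y_i|^2-2t\ip{Y_i}{Y_0}+\zeta_i\rho^2t^2+(5\rho+1)\gamma.
\]
Every $V\in T_z$ satisfies the identity
\[
|V|^2-2t\ip V{Y_0}=(1-t)|V|^2+t|V-Y_0|^2-t\rho^2.
\]
Apply it to $Y_i$ and to $C_i$. Since $|Y_i|^2-|C_i|^2\le3\rho\gamma$ and $|Y_i-Y_0|^2-|C_i-Y_0|^2\le-3\Delta^2/16$, we obtain
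\begin{equation}\label{eq:switch}
d(u_t,b_i)^2\le|C_i|^2-2t\ip{C_i}{Y_0}+\zeta_i\rho^2t^2+B\gamma-\tfrac3{16}t\Delta^2.
\end{equation}

Use \eqref{eq:switch} for $i\in I$ and \eqref{eq:stay} for the other indices. The inner products sum to zero by \eqref{eq:balance}. With $G=\rho^2\sum_iw_i\zeta_i<\infty$, this gives
\[
0\le\Phi_\nu(u_t)-\Phi_\nu(z)\le Gt^2+q\bigl(B\gamma-\tfrac3{16}t\Delta^2\bigr).
\]
Take $t=32B\gamma/(3\Delta^2)\le1$. Then $qB\gamma\le Gt^2$, so $q\le(32/3)^2GB\Delta^{-4}\gamma$.\qed

\subsection{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}
Include the anchor as the pair $(a_0,b_0)=(o,o)$ with weight $w_0=1$. The total weight is then at most two. Comparing the objective at $z$ and at $o$ gives $d(z,o)\le R$, so $d(z,x)\le2R$ on $K$. Write $\{a_i,b_i\}=\{c_i,c_i'\}$ with $d(z,c_i)\le d(z,c_i')$.

Fix $\epsilon$. Section~\ref{app:verify} constructs a random function $g:K\cup\{o\}\to\R$ with finitely many realizations, and for each realization points $u_t\in\M$, such that
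\begin{gather}
d(u_t,x)^2\le d(z,x)^2-2tg(x)+\zeta t^2\quad(0\le t\le1),\qquad\sum_iw_ig(c_i)=0,\label{eq:test1}\\
\E\{g(c_i')-g(c_i)\}_+\ge\beta:=c\,\epsilon^{1+\tau/2}\quad\text{whenever }d(a_i,b_i)\ge\epsilon.\label{eq:test2}
\end{gather}
Here $\zeta\ge1$ and $0<c\le1$ depend only on $s,C_0,R,p,\kappa$.

Let $I$ index the pairs counted in the lemma, and let $q\le1$ be their total weight. For $i\in I$ we have $d(z,c_i')^2\le d(z,c_i)^2+4R\gamma$. Bound the objective at $u_t$ by using $c_i'$ when $i\in I$ and $g(c_i')>g(c_i)$, and $c_i$ otherwise. By \eqref{eq:test1} and minimality,
\[
0\le2\zeta t^2+\sum_{i\in I}w_i\bigl[4R\gamma-2t\{g(c_i')-g(c_i)\}_+\bigr].
\]
Taking expectations gives $q(2t\beta-4R\gamma)\le2\zeta t^2$. If $4R\gamma\le\beta$, take $t=4R\gamma/\beta$ to obtain $q\le8\zeta R\gamma/\beta^2$. Otherwise $q\le1<4R\gamma/\beta$, and the same bound holds.\qed

\section{Verification of the test functions}\label{app:verify}
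We construct $g$ satisfying \eqref{eq:test1} and \eqref{eq:test2} in each case of Assumption~\ref{ass:rates}, keeping the notation of Section~\ref{app:uniform}.

\subsection{Finite-dimensional Alexandrov spaces}
We may assume $p\ge1$. We use four standard facts.
\begin{itemize}[leftmargin=*]
\item There is a gradient exponential map $\gexp:T_z\to\M$ with $d(x,\gexp V)\le\tilde d(\log x,V)$ for all $x$ and $V$ \citep[Section~3]{petrunin2007}.
\item Every $X\in T_z$ has a polar vector $X^*$, with $|X^*|\le|X|$ and $\ip XV+\ip{X^*}V\ge0$ for all $V$ \citep[Lemma~1.3.9]{petrunin2007}.
\item The cone $T_z$ is a nonnegatively curved Alexandrov space, so it splits isometrically along any line \citep[Theorem~2.3.1]{petrunin2007}.
\item There is a norm-preserving map $T_z\to\R^p$ that does not decrease distances \citep[Section~10.6]{bbi2001}.
\end{itemize}

By the last fact, a maximal $1$-separated set $\mathcal V$ of unit vectors has at most $3^p$ members. By maximality, every $W\in T_z$ satisfies $\ip WV\ge|W|/2$ for some $V\in\mathcal V$. Let $V$ be uniform on $\mathcal V$, and put $g(x)=\ip{\log x}V$ and $u_t=\gexp(tV)$. Then \eqref{eq:test1} follows from \eqref{eq:hinge} and \eqref{eq:balance}, with $\zeta=1+\sqrt\kappa(2R+1)$.

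Fix $i$ with $d(a_i,b_i)\ge\epsilon$, and put $X=\log c_i$ and $Y=\log c_i'$. We claim that some $W\in T_z$ satisfies
\[
|W|=|X-Y|,\qquad\ip YV-\ip XV=\ip WV\quad\text{for all }V\in T_z.
\]
If $X=0$, take $W=Y$. Otherwise, \eqref{eq:balance} gives
\[
\sum_jw_j\{\ip X{\log c_j}+\ip{X^*}{\log c_j}\}=0.
\]
All terms are nonnegative, so the $i$th term vanishes and $\ip{X^*}X=-|X|^2$. Hence $X$ lies on a line through the vertex. Split $T_z=\R\times T'$ with vertex $(0,o')$ and $X=(|X|,o')$. If $Y=(y,Y')$, then $W=(y-|X|,Y')$ proves the claim.

By hinge comparison and \eqref{eq:exp}, $|W|\ge e^{-2R\sqrt\kappa}\epsilon$. Thus \eqref{eq:test2} holds with $\beta=\frac123^{-p}e^{-2R\sqrt\kappa}\epsilon$.

\subsection{Convex subsets of Hilbert spaces}\label{app:hilbert}
In this case and the next, it suffices to find a Hilbert space $H$ and vectors $\xi_x\in H$, for $x\in K\cup\{o\}$, with the following properties.
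\begin{enumerate}[label=(H\arabic*)]
\item $\norm{\xi_x}=d(z,x)$ and $\norm{\xi_x-\xi_y}\ge d(x,y)$.
\item For each $V\in H$ there is $u(V)\in\M$ with $d\{u(V),x\}\le\norm{\xi_x-V}$ for all $x$.
\item A subspace $H_\epsilon$ of dimension $1\le N\le C\epsilon^{-\tau}$ is within $\epsilon/4$ of every $\xi_x$ with $x\in K$.
\end{enumerate}

Indeed, (H2) and minimality give $0\le-2\ip{\sum_iw_i\xi_{c_i}}V+2\norm V^2$ for all $V$. Hence $\sum_iw_i\xi_{c_i}=0$. Let $V=N^{-1/2}\sum_j\pm e_j$, with independent uniform signs and an orthonormal basis $(e_j)$ of $H_\epsilon$. Put $g(x)=\ip{\xi_x}V$ and $u_t=u(tV)$. Then \eqref{eq:test1} holds with $\zeta=1$. If $x,y\in K$ and $d(x,y)\ge\epsilon$, the projection of $\xi_y-\xi_x$ onto $H_\epsilon$ has norm at least $\epsilon/2$. Khintchine's inequality gives $\E\{g(y)-g(x)\}_+\ge\epsilon/(4\sqrt{2N})$, which is \eqref{eq:test2}.

In case (ii), take $\xi_x=x-z$ and let $u(V)$ be the projection of $z+V$ onto $\M$. For $H_\epsilon$, take the span of the vectors $\xi_x$ over a smallest $\epsilon/4$-net of $K$, or any line if this span is zero.

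\subsection{The Wasserstein space}
We first show that $z$ has a Lebesgue density bounded by $2^p$. For barycenters of finitely many measures, this bound is due to \citet{agueh2011}.

Put $\lambda_i=w_i/\sum_jw_j$, so that $\lambda_0\ge1/2$. Take $Z\sim z$ and $X_i\sim c_i$, with every pair $(Z,X_i)$ optimally coupled, and put $\bar X=\sum_i\lambda_iX_i$. Let $(X_i')$ be any coupling of the $c_i$, and put $\bar X'=\sum_i\lambda_iX_i'$. Comparing the Fr\'echet mean $z$ with the law of $\bar X'$ gives
\[
\sum_i\lambda_i\E|X_i|^2-\E|\bar X|^2+\E|Z-\bar X|^2=\sum_i\lambda_id(z,c_i)^2\le\sum_i\lambda_i\E|X_i|^2-\E|\bar X'|^2.
\]
Thus $Z=\bar X$ almost surely, and $(X_i)$ maximizes $\E|\bar X|^2$ among all couplings.

Put $B=\sum_{i\ge1}\lambda_iX_i$. Every coupling of the laws of $X_0$ and $B$ extends to a coupling of all the $c_i$. Hence $(X_0,B)$ is an optimal coupling, and its support is monotone. Any two points $(x,b)$ and $(x',b')$ of this support therefore satisfy
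\[
|(\lambda_0x+b)-(\lambda_0x'+b')|\ge\lambda_0|x-x'|.
\]
It follows that $X_0=T(Z)$ for a $2$-Lipschitz map $T$ on $\supp z$. Since $X_0$ is uniform, every compact $S\subseteq\supp z$ satisfies $z(S)\le\operatorname{Leb}\{T(S)\}\le2^p\operatorname{Leb}(S)$.

By Brenier's theorem, each $x\in\M$ is the image of $z$ under an optimal map $\nabla\psi_x$. The potential $\psi_x$ can be taken convex on $\R^p$, with gradient in $[0,1]^p$. Set
\[
H=L^2(z;\R^p),\qquad\xi_x=\nabla\psi_x-\mathrm{id},\qquad u(V)=\{\Pi\circ(\mathrm{id}+V)\}_\#z,
\]
where $\Pi$ is the projection onto the cube. Coupling through $Z$ gives (H1) and (H2).

It remains to prove (H3). The distributional Hessian of $\psi_x$ is a positive semidefinite matrix of measures, so its total variation is at most its trace. Each $\partial_j\psi_x$ is monotone in the $j$th coordinate and takes values in $[0,1]$. The trace therefore has mass at most $p$ on $(0,1)^p$. Divide the cube into $J^p$ equal cubes, and let $A_J$ denote Lebesgue averaging on each. The Poincar\'e inequality for functions of bounded variation and the density bound give
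\[
\norm{\nabla\psi_x-A_J\nabla\psi_x}_H^2\le2^p\sqrt p\int_{[0,1]^p}|\nabla\psi_x-A_J\nabla\psi_x|\le C_p/J.
\]
Take $J=\lceil16C_p\epsilon^{-2}\rceil$. Let $H_\epsilon$ be spanned by the identity map and the vector fields that are constant on each small cube. Its dimension is at most $pJ^p+1\le C\epsilon^{-2p}$, which proves (H3) with $\tau=2p$.\qed

\end{document}
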